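\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{\bf An Elementary Proof of the Rate of Convergence for Regression Mode Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regression mean shift algorithm of Qiao and Shehu seeks the local modes of a kernel regression estimator. Their main theorem says that, with high probability, these modes are correct in number and lie within an explicit Hausdorff distance of the true modes. In this paper we give a short, self-contained proof of this non-asymptotic result. Markov's inequality and a union bound replace Talagrand's inequality and the theory of VC classes, one identity gives the bias of all the derivatives, and one inequality shows that the estimated modes exist and locates them. The argument covers both transformations of the response used by the algorithm.
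\end{abstract}

\section{Introduction}

The mean shift (MS) algorithm climbs a kernel density estimate by repeated local averaging (Fukunaga and Hostetler, 1975; Cheng, 1995; Comaniciu and Meer, 2002). Qiao and Shehu (2021), abbreviated QS below, carried it over to regression. They make the responses positive by a transformation and then climb the kernel estimator of Mack and M\"uller (1989). All theorem numbers and comparisons in this paper refer to the arXiv version of QS.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)\in\R^d\times\R$, where $X$ has density $f$. The target is the set $\M$ of local modes of $r(x)=\E(Y|X=x)$ in a compact region. Plug-in estimators of regression modes were studied earlier by M\"uller (1985) and Ziegler (2002). The main result of QS, their Theorem 3.2, concerns the set $\wh\M$ of modes of their estimator with a small bandwidth $h$. If $nh^{d+4}\geq c(\tau\vee|\log h|)$, then outside an event of probability $O(e^{-\tau})$ the two sets have equally many points, and their Hausdorff distance satisfies
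\[
d_H(\M,\wh\M)\leq C\Big(\sqrt{\frac{\tau\vee|\log h|}{nh^{d+2}}}+h^2\Big).
\]

The proof in QS has three substantial parts.
\begin{itemize}
\item[(1)] The stochastic error is bounded by extending a result of Sriperumbudur and Steinwart (2012), which rests on Talagrand's inequality and a maximal inequality for VC classes. Its hypotheses are checked by covering number calculations and results of Nolan and Pollard (1987) and Chernozhukov et al.\ (2014).
\item[(2)] The bias is computed for each order of derivative in turn, by expanding the transformation, the regression function and a ratio of densities.
\item[(3)] The modes are matched in five steps, which treat existence, the other critical points, the noncritical region, uniqueness and distance.
\end{itemize}

Our contribution is to replace each part by a few lines.
\begin{itemize}
\item[1.] We use a finite net and charge the discretization error to the \emph{bias}. With the trivial Lipschitz bound, pushing this error below the stochastic term would need a mesh depending on $n$ and would cost a factor involving $\log n$. But an error of order $h^3$ is already absorbed by the bias. Mesh $h^{d+4}$ is therefore enough for every $n$, and the union bound costs only the $|\log h|$ that the theorem allows.
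\item[2.] We work with an arbitrary bounded response, so that the transformation does not enter the bias calculation. The identity (\ref{identity}) then reduces the bias, for all orders at once, to that of an ordinary convolution.
\item[3.] One continuous function excludes all spurious modes. Comparing two values of the estimator then gives both the existence and the location of the remaining ones.
\end{itemize}

The tools are classical. Nets combined with Bernstein-type bounds are a standard route to uniform rates for kernel estimators; see Hansen (2008). The stability of nondegenerate critical points is a basic fact of Morse theory, with statistical versions in Chen et al.\ (2016) and Chazal et al.\ (2018), and the comparison in item 3 is the ``basic inequality'' of M-estimation (van de Geer, 2000). From QS we keep two ideas: replacing the estimated density by its expectation, and using linearity to handle a random shift of the responses.

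Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on the method. Section~\ref{sec:proofs} contains the entire proof of the rates. The appendix, which that proof does not use, treats convergence of the iteration and gives two examples showing that the corrections in Remarks~\ref{rem:T1} and~\ref{rem:T2} are needed.

\section{Regression Mean Shift Algorithm}\label{sec:algorithm}

Let $K$ be a probability density on $\R^d$, and put $K_h(x)=h^{-d}K(x/h)$. For a measurable function $Z$ of $(X,Y)$, with sample values $Z_1,\dots,Z_n$, define
\begin{equation}\label{estimator}
\wh f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad
\wh r_Z(x)=\frac1n\sum_{i=1}^n\frac{Z_i}{\wh f(X_i)}K_h(x-X_i).
\end{equation}
Terms with a zero denominator, which can occur only if $K(0)=0$, are omitted. The function $\wh r_Z$ is the Mack--M\"uller estimator of $r_Z(x)=\E(Z|X=x)$. QS use $\wh r_*=\wh r_{\xi(Y)}$, with one of two positive transformations $\xi$.
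\begin{itemize}
\item[{\bf T1}:] $\xi$ is a fixed bounded, strictly increasing function.
\item[{\bf T2}:] $\xi(y)=y+\pi_n$, where $\pi_n=\max(c_0-\min_iY_i,0)$ and $c_0>0$ is fixed. In this case $\wh r_*=\wh r_Y+\pi_n\wh r_1$, where $\wh r_1$ corresponds to $Z\equiv1$.
\end{itemize}

When $K(x)=k(\|x\|^2)$, the algorithm starts at a point $z_0$ and iterates
\[
z_{j+1}=\frac{\sum_iw_i(z_j)X_i}{\sum_iw_i(z_j)},\qquad
w_i(x)=-\frac{\xi(Y_i)\,k'(\|x-X_i\|^2/h^2)}{nh^{d+2}\wh f(X_i)}.
\]
The next result is Theorem 2.1 of QS. It is independent of the rest of the paper and is recorded for completeness.

\begin{theorem}\label{thm:iteration}
Let $k$ be convex and differentiable on $[0,\infty)$ with $k'<0$. If $\wh r_*$ has only isolated critical points, then $z_j$ tends to one of them.
\end{theorem}

\section{Theoretical Analysis of the Mode Estimators}\label{sec:theory}

Fix a compact set $\X\subset\R^d$, and let $\X^\delta$ be its closed $\delta$-neighborhood. For a function $p$ defined near $\X$, let $\M(p)$ be the set of its local maximizers that lie in $\X$. Put $\M=\M(r)$ and $\wh\M=\M(\wh r_*)$. We write $\partial^\alpha$ for a partial derivative of order $|\alpha|$, $\|\cdot\|$ for the Euclidean and operator norms, and $\vee$ for the maximum. Let
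\[
L=\tau\vee|\log h|,\qquad \gamma_{n,h}^{(j)}=(nh^{d+2j})^{-1/2},\qquad b_0=b_1=h^2,\quad b_2=h.
\]
A function is called $C_b^3$ if it and its derivatives up to order three are bounded and continuous. The following assumptions are those of QS.

\medskip
\noindent Assumption {\bf A1}: $f\geq\varepsilon_0>0$ on $\X$.

\noindent Assumption {\bf A2}: $f$ is $C^3_b$ on $\X^\delta$ for some $\delta>0$.

\noindent Assumption {\bf A3}: $r$ is $C^3_b$ on $\X^\delta$ for some $\delta>0$.

\noindent Assumption {\bf K}: $K$ is a spherically symmetric $C^3_b$ density that vanishes outside the unit ball.

\noindent Assumption {\bf M}: Every critical point of $r$ in $\X$ is interior to $\X$ and has a nonsingular Hessian, and $\M(r)\neq\emptyset$.
\medskip

The rates for the modes follow from one probabilistic statement and one deterministic statement.

\begin{theorem}\label{thm:uniform}
Assume {\bf A1}, {\bf A2} and {\bf K}. Let $Z$ be almost surely bounded, and let $r_Z$ be $C^3_b$ on $\X^\delta$. There are constants $C,c,h_0>0$ such that, whenever $0<h\leq h_0$, $\tau>1$ and $nh^d\geq cL$, with probability at least $1-e^{-\tau}$,
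\begin{equation}\label{uniform}
\sup_{\X}|\partial^\alpha\wh r_Z-\partial^\alpha r_Z|\leq C\big(\sqrt L\,\gamma_{n,h}^{(|\alpha|)}+b_{|\alpha|}\big)\quad\text{for all }|\alpha|\leq2.
\end{equation}
\end{theorem}

\begin{lemma}\label{lem:modes}
Let $p$ be $C^2$ near $\X$ and satisfy {\bf M} in place of $r$. There are $\theta,\lambda>0$ with the following property. If $q$ is $C^2$ near $\X$ and
\[
\|\nabla q-\nabla p\|\vee\|\nabla^2q-\nabla^2p\|\leq\theta\quad\text{on }\X,
\]
then $\M(q)$ and $\M(p)$ have the same finite cardinality, $\nabla^2q$ is negative definite on $\M(q)$, and
\[
d_H(\M(p),\M(q))\leq\frac2\lambda\max_{a\in\M(p)}\|\nabla q(a)\|.
\]
\end{lemma}

\subsection{Transformation 1}

For {\bf T1} there are two further assumptions.

\medskip
\noindent Assumption {\bf E}: $Y=r(X)+\epsilon$, where $\epsilon$ has mean zero and is independent of $X$.

\noindent Assumption {\bf T}: $\xi$ is $C^3_b$, strictly increasing, and bounded below by a positive constant.
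\medskip

Put $\psi(t)=\E\xi(t+\epsilon)$. Then $\psi$ is $C^3_b$ by dominated convergence, and $r_{\xi(Y)}=\psi\circ r$ by independence. Under {\bf A3}, Theorem~\ref{thm:uniform} therefore applies to $Z=\xi(Y)$, and this case gives Theorem 3.1 of QS. For the modes, strict monotonicity is used, as in QS, in the form
\begin{equation}\label{positive}
\psi'(r(x))=\E\xi'(r(x)+\epsilon)>0,\qquad x\in\X.
\end{equation}

\begin{theorem}\label{thm:T1}
For {\bf T1}, assume {\bf A1}--{\bf A3}, {\bf K}, {\bf M}, {\bf E}, and {\bf T} with (\ref{positive}). There are constants $C,c,h_0>0$ such that, whenever $0<h\leq h_0$, $\tau>1$ and $nh^{d+4}\geq cL$, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{main}
\#\wh\M=\#\M\qquad\text{and}\qquad d_H(\M,\wh\M)\leq C\big(\sqrt L\,\gamma_{n,h}^{(1)}+h^2\big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:T1}
This is Theorem 3.2 of QS, where the probability is $1-2(d+2)^2e^{-\tau}$. They assert (\ref{positive}) at the start of the proof of their Lemma 3.1 without listing it as a hypothesis. It holds whenever $\xi'>0$, as for their logistic transformation. It also holds for every $\xi$ in {\bf T} if the support of $\epsilon$ contains an interval, since $\{\xi'>0\}$ is open and dense. We make it explicit because the derivative of a strictly increasing function can vanish, and then the theorem can fail (Section~\ref{sec:ex1}).
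\end{remark}

\subsection{Transformation 2}

For {\bf T2}, the following assumption takes the place of {\bf E} and {\bf T}.

\medskip
\noindent Assumption {\bf E$'$}: $|Y|\leq B$ almost surely, for a constant $B$.

\begin{theorem}\label{thm:T2}
For {\bf T2}, assume {\bf A1}--{\bf A3}, {\bf K}, {\bf M} and {\bf E$'$}. There are constants $C,c,h_0>0$ such that, whenever $0<h\leq h_0$, $\tau>1$ and $nh^{d+4}\geq cL$, the conclusion (\ref{main}) holds with probability at least $1-2e^{-\tau}$.
\end{theorem}

\begin{remark}\label{rem:T2}
Theorem 3.3 of QS is printed with $nh^d$ in place of $nh^{d+4}$. This appears to be a misprint, since their proof also needs the Hessian error to be small. With $nh^d$ the statement is false (Section~\ref{sec:ex2}).
\end{remark}

\section{Discussions}\label{sec:discussion}

As a concentration inequality, Proposition~\ref{prop:net} below is weaker than the one in QS: it requires a Lipschitz kernel and has an extra term $h^3$. Neither difference affects the theorems, because {\bf K} supplies the Lipschitz property and $h^{3-j}\leq b_j$. Empirical process theory remains useful for discontinuous kernels and for bounds on the centered estimator alone. Spherical symmetry enters our proof only through $\int uK(u)\,du=0$, so the results of Section~\ref{sec:theory} hold for every $C^3_b$ density supported in the unit ball with mean zero.

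\section{Proofs}\label{sec:proofs}

Below, $C$ denotes constants that do not depend on $n$, $h$ or $\tau$. By uniform continuity we may decrease $\delta$ so that $\delta\leq1$ and $f\geq\varepsilon_0/2$ on $\X^\delta$. Put
\[
U=\X^{\delta/2},\qquad \eta=\sqrt{L/(nh^d)}.
\]
We always take $h_0\leq\delta/4$ and $c\geq1$, so that $\eta\leq1$.

\subsection{Proof of Theorem~\ref{thm:uniform}}

\begin{proposition}\label{prop:net}
Fix $\kappa,N\geq1$. Let $G:\R^d\to[-\kappa,\kappa]$ be $\kappa$-Lipschitz and vanish outside the unit ball. Let $W$ be a measurable function of $(X,Y)$, possibly depending on $h$, with $|W|\leq\kappa$ almost surely. Put
\[
S(x)=\frac1{nh^d}\sum_{i=1}^nW_i\,G\Big(\frac{x-X_i}h\Big).
\]
Then $\sup_U|\E S|\leq C$, and with probability at least $1-e^{-\tau}/N$,
\[
\sup_U|S-\E S|\leq C(\eta+h^3).
\]
Here $C$ depends only on $\kappa$, $N$, $d$, $U$ and $C_0=\sup_{\X^\delta}f\cdot\operatorname{vol}\{\|u\|\leq1\}$.
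\end{proposition}

\begin{proof}
By scaling, assume $\kappa=1$. Fix $x\in U$ and let $V=WG((x-X)/h)$. Since $|V|\leq\mathbf 1(\|X-x\|\leq h)$, we have $\E V^2\leq\E|V|\leq C_0h^d$, which gives $|\E S(x)|\leq C_0$. The inequality $e^v\leq1+v+v^2$ for $|v|\leq1$ gives
\[
\E e^{\pm\eta V}\leq\exp(\pm\eta\E V+C_0\eta^2h^d).
\]
As $\eta^2nh^d=L$, independence and Markov's inequality yield, for every $A>0$,
\[
\mathbb P\big(|S(x)-\E S(x)|>A\eta\big)\leq2e^{(C_0-A)L}.
\]
The bounded set $U$ contains an $h^{d+4}$-net with at most $Ch^{-d(d+4)}\leq Ce^{d(d+4)L}$ points. Since $L\geq\tau>1$, a union bound with a large constant $A$ gives $|S-\E S|\leq A\eta$ on the net, with probability at least $1-e^{-\tau}/N$. Both $S$ and $\E S$ are $h^{-d-1}$-Lipschitz, so on this event $|S-\E S|\leq A\eta+2h^3$ on $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $f_h=\E\wh f=K_h*f$. On $U$ we have $f_h\geq\varepsilon_0/2$, and the derivatives $\partial^\beta f_h=K_h*\partial^\beta f$, $|\beta|\leq2$, are bounded uniformly in $h$. Let $W=Z/f_h(X)$ if $X\in U$ and $W=0$ otherwise, and put
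\[
R(x)=\frac1n\sum_{i=1}^nW_iK_h(x-X_i).
\]
For $x\in\X^{\delta/4}$, only sample points in $U$ contribute to $\wh r_Z(x)$. On this set, $R$ is thus $\wh r_Z$ with $\wh f$ replaced by $f_h$.

\medskip
\noindent{\bf Step 1: stochastic error.} Apply Proposition~\ref{prop:net} to the weight and kernel pairs $(1,K)$, $(1,|\partial^\alpha K|)$ and $(W,\partial^\alpha K)$, $|\alpha|\leq2$, with $N$ the number of these pairs. Write $\Delta=\eta+h^3\leq2$. With probability at least $1-e^{-\tau}$, for all $x\in U$ and $j=|\alpha|\leq2$,
\begin{gather*}
|\wh f(x)-f_h(x)|\leq C\Delta,\qquad
\frac1n\sum_{i=1}^n|\partial^\alpha K_h(x-X_i)|\leq Ch^{-j},\\
|\partial^\alpha R(x)-\E\partial^\alpha R(x)|\leq C\Delta h^{-j}.
\end{gather*}
For $c$ large and $h_0$ small, the first bound gives $\wh f\geq\varepsilon_0/4$, and hence $|1/\wh f-1/f_h|\leq C\Delta$, on $U$. Since $Z$ is bounded, the second then gives $|\partial^\alpha\wh r_Z-\partial^\alpha R|\leq C\Delta h^{-j}$ on $\X$. Adding the third and using $h^{3-j}\leq b_j$, we obtain
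\begin{equation}\label{stochastic}
\sup_\X|\partial^\alpha\wh r_Z-\E\partial^\alpha R|\leq C\Delta h^{-j}\leq C\big(\sqrt L\,\gamma_{n,h}^{(j)}+b_j\big).
\end{equation}

\noindent{\bf Step 2: bias.} For $g\in\{f,r_Z\}$ and $|\beta|\leq2$, Taylor's formula gives
\begin{equation}\label{taylor}
\sup_U|K_h*\partial^\beta g-\partial^\beta g|\leq Cb_{|\beta|}.
\end{equation}
Indeed, if $|\beta|\leq1$, then $\partial^\beta g$ has bounded second derivatives and the linear term integrates to zero against $K$. If $|\beta|=2$, it has bounded first derivatives. Now write, on $U$,
\begin{equation}\label{identity}
\frac{r_Zf}{f_h}=r_Z+D,\qquad D=\frac{r_Z}{f_h}\,(f-f_h).
\end{equation}
The factor $r_Z/f_h$ and its derivatives up to order two are bounded uniformly in $h$. Leibniz's rule, (\ref{taylor}) for $f$, and $b_0\leq b_1\leq b_2$ therefore give $\sup_U|\partial^\alpha D|\leq Cb_j$. Since $\E R=K_h*(r_Zf/f_h)$ on $\X^{\delta/4}$, on $\X$ we have
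\[
|\E\partial^\alpha R-\partial^\alpha r_Z|\leq|K_h*\partial^\alpha r_Z-\partial^\alpha r_Z|+|K_h*\partial^\alpha D|\leq Cb_j.
\]
Together with (\ref{stochastic}), this proves (\ref{uniform}).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:modes}}

\begin{proof}
The critical points of $p$ in $\X$ form a compact set of isolated points, so $\M(p)$ is finite. Choose $\rho,\lambda>0$ so that the closed balls $B_a$ of radius $\rho$ about the points $a\in\M(p)$ are disjoint and lie in $\X$, and $\nabla^2p\preceq-2\lambda I$ on each of them. Define
\[
\Phi_p(x)=\|\nabla p(x)\|\vee\max_{\|v\|=1}v^T\nabla^2p(x)v,
\]
and define $\Phi_q$ in the same way. These functions are continuous and nonnegative, they vanish on $\M(p)$ and $\M(q)$ respectively, and $|\Phi_q-\Phi_p|\leq\theta$ on $\X$. By nondegeneracy, $\Phi_p$ has no other zeros in $\X$. We can therefore choose $0<\theta<\min(\lambda,\lambda\rho/2)$ with $\Phi_p>\theta$ on the compact set $\X\setminus\bigcup_a\operatorname{int}B_a$. Then $\Phi_q>0$ on this set, so it contains no mode of $q$.

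On $B_a$ we have $\nabla^2q\preceq-\lambda I$, so $q$ has at most one critical point there. Let $\wh a$ maximize $q$ over $B_a$. By Taylor's formula,
\[
0\leq q(\wh a)-q(a)\leq\|\nabla q(a)\|\,\|\wh a-a\|-\frac\lambda2\|\wh a-a\|^2.
\]
Hence $\|\wh a-a\|\leq2\|\nabla q(a)\|/\lambda\leq2\theta/\lambda<\rho$, where we used $\nabla p(a)=0$. So $\wh a$ is interior to $B_a$ and is the only mode of $q$ in $B_a$. The map $a\mapsto\wh a$ is a bijection from $\M(p)$ to $\M(q)$, and the lemma follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:T1} and~\ref{thm:T2}}

\begin{proof}
For {\bf T1}, let $p=\psi\circ r$ and apply Theorem~\ref{thm:uniform} to $Z=\xi(Y)$. We have $\nabla p=\psi'(r)\nabla r$, and $\nabla^2p=\psi'(r)\nabla^2r$ wherever $\nabla r=0$. By (\ref{positive}), $p$ satisfies {\bf M} and $\M(p)=\M$.

For {\bf T2}, let $p=r$ and apply Theorem~\ref{thm:uniform} to $Z=Y$ and to $Z\equiv1$. Here $0\leq\pi_n\leq B+c_0$ almost surely, and for $|\alpha|=1,2$,
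\[
\partial^\alpha(\wh r_*-p)=\partial^\alpha(\wh r_Y-r)+\pi_n\,\partial^\alpha(\wh r_1-1).
\]

In either case, since $nh^{d+4}\geq cL$, with the stated probability we have
\begin{align*}
\sup_\X\|\nabla\wh r_*-\nabla p\|&\leq C\big(\sqrt L\,\gamma_{n,h}^{(1)}+h^2\big)\leq C(c^{-1/2}+h_0),\\
\sup_\X\|\nabla^2\wh r_*-\nabla^2p\|&\leq C\big(\sqrt L\,\gamma_{n,h}^{(2)}+h\big)\leq C(c^{-1/2}+h_0).
\end{align*}
Increasing $c$ and decreasing $h_0$ does not change $C$, so we may arrange that $C(c^{-1/2}+h_0)\leq\theta$. As $\nabla p=0$ on $\M$, Lemma~\ref{lem:modes} with $q=\wh r_*$ gives (\ref{main}).
\end{proof}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:iteration}}

This is the argument of Comaniciu and Meer (2002) and Ghassabeh (2015), to which QS also refer.

\begin{proof}
The derivative of a differentiable convex function is continuous, so $w=\sum_iw_i$ is continuous and positive. Differentiation gives $\nabla\wh r_*(z_j)=2w(z_j)(z_{j+1}-z_j)$, and convexity of $k$ gives
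\[
\wh r_*(z_{j+1})-\wh r_*(z_j)\geq\sum_iw_i(z_j)\big(\|z_j-X_i\|^2-\|z_{j+1}-X_i\|^2\big)=w(z_j)\|z_{j+1}-z_j\|^2.
\]
For $j\geq1$ the iterates lie in the convex hull of the $X_i$, where $\wh r_*$, $w$ and $1/w$ are bounded. Hence $z_{j+1}-z_j\to0$ and $\nabla\wh r_*(z_j)\to0$. The iterates thus approach the finite set of critical points in the hull. Since the steps tend to zero, they converge to one of these points.
\end{proof}

\subsection{Example for Remark~\ref{rem:T1}}\label{sec:ex1}

Let $d=1$, $\X=[-1,1]$, $f(x)=(9+x^3)/36$ on $[-2,2]$, $Y=-X^2$, and $\xi(t)=2+\tanh(t^3)$. All hypotheses of Theorem~\ref{thm:T1} except (\ref{positive}) hold, and $\M=\{0\}$. Put $Z=\xi(Y)$ and $\sigma^2=\int u^2K(u)\,du$. Near the origin, $r_Z(x)=2-\tanh(x^6)$ and $f_h(x)=f(x)+\sigma^2h^2x/12$, so
\[
(r_Zf/f_h)'=-\tfrac23\sigma^2h^2+O(h^5)\quad\text{on }[-2h,2h].
\]
For small $h$, it follows that $\E R'\leq-\sigma^2h^2/2$ on $[-h,h]$.

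Fix such an $h$ and let $n\to\infty$. The kernel averages in Step 1 have Lipschitz constants independent of $n$, so by the law of large numbers they converge to their means uniformly on $U$, almost surely. Hence $\wh r_*'\to\E R'$ uniformly on $[-h,h]$, and with probability tending to one this interval contains no estimated mode. For small $h$ and a large fixed $\tau$, this contradicts the bound $Ch^2+o(1)$ in (\ref{main}).

\subsection{Example for Remark~\ref{rem:T2}}\label{sec:ex2}

Let $d=1$, $\X=[-1,1]$, and let $X$ be uniform on $[-2,2]$. Given $X$, let $Y=c_0$ with probability $X^2/4$ and $Y=c_0+1$ otherwise. Then $\pi_n=0$, $r(x)=c_0+1-x^2/4$, and $\M=\{0\}$. Take $h=n^{-1/2}$ and $\tau=10$. For any $c$, we have $nh\geq cL$ when $n$ is large.

Put $x_l=5lh$ and $v_l=\wh r_1(x_l)$ for $l=1,\dots,5$. Each $v_l$ is the same function of the sample points in $[x_l-2h,x_l+2h]$, measured from $x_l$. These intervals are disjoint and $X$ is uniform, so the $v_l$ are exchangeable. The pattern $v_1\leq v_2\geq v_3\leq v_4\geq v_5$ therefore has probability at least $1/120$.

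With probability $1-O(nh^3)=1-o(1)$, every sample point in $[0,26h]$ has response $c_0+1$, and then $\wh r_*(x_l)=(c_0+1)v_l$. On both events, $\wh r_*$ has a local maximizer in each of $(x_1,x_3)$ and $(x_3,x_5)$. Thus $\mathbb P(\#\wh\M\neq\#\M)\geq1/120-o(1)$. For large $n$ this exceeds the failure probability $3(d+2)^2e^{-\tau}=27e^{-10}$ in the printed statement.

\end{document}
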